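# Hidden Pathways: The Price of Unknown Routes in Multipath Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multipath multitask learning represents each task by a pathway through a supernet, followed by a task-specific head. The transfer guarantees of Li and Oymak either assume that the source pathways are known or contain an error term that does not decrease with the number of source tasks. We determine how far this term can be reduced for linear supernets. With $|\mathcal A|$ pathways, $r$-dimensional heads and $N$ samples per source task, hidden pathways impose a minimax risk floor of order $(\log|\mathcal A|+\sqrt{r\log|\mathcal A|})/N$. Polynomially many tasks reach this floor, and going below it takes a number of tasks exponential in the depth. For wide heads we find the exact constant. For random supernets with wide heads we also find the exact tradeoff between tasks and samples per task. Transfer gives no benefit on one side of an explicit curve and has vanishing risk on the other.

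## 1 Introduction

One attraction of multitask learning (MTL) is that many small datasets can stand in for a few large ones. When all tasks share one linear representation, a constant number of samples per task suffices to learn it, given polynomially many tasks [17, 7].

Li and Oymak [13] study a richer model, in which each task composes its own representation from the modules of a supernet. Their linear transfer guarantee (Theorem 4) assumes that the source pathways are known. For unknown pathways, their end-to-end bound (Appendix B.5) contains a term of order $\sqrt{(r+\log|\mathcal A|)/N}$, however many tasks are available. It therefore requires each source task to have enough data to learn its own head and pathway. Yet transfer uses neither of these, only the supernet. This raises a question.

> **Q:** When source pathways are hidden, can more tasks make up for fewer samples per task?

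We answer it for linear supernets with Gaussian inputs, when source and target tasks come from a common environment. Let $p$ be the input dimension, $T$ the number of source tasks and $M$ the target sample size.

• **Minimax rate.** For all $T$ from a polynomial in $N$ and the model size up to order $|\mathcal A|^{1/3}$, the minimax excess target risk has order
$$
\min\left\{1,\ \frac pM,\ \frac{\log|\mathcal A|+\sqrt{r\log|\mathcal A|}}{N}+\frac{r+\log|\mathcal A|}{M}\right\}.\tag{1}
$$
The requirement $N\gg r+\log|\mathcal A|$ can thus be weakened to $N\gg\log|\mathcal A|+\sqrt{r\log|\mathcal A|}$, and no further. The lower bound applies to every learner, regardless of running time.

• **Exact constant.** For wide heads, the floor is asymptotically $\min\{1,2\sqrt{r\log|\mathcal A|}/N\}$ (Corollary 2).

• **Exact number of tasks.** For a random supernet with wide heads, we compute the exponent $\tau^\star$ such that $|\mathcal A|^{\tau^\star+o(1)}$ tasks are necessary and sufficient for transfer (Theorem 3).

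## 2 Setup and Problem Formulations

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\Pi_V$ for the projection onto a subspace $V$. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The constants $c,C>0$ are absolute, except in Appendix B, where they may depend on the parameters held fixed there.

**Setup.** A supernet $\phi$ has $L$ layers. Layer $\ell$ contains $K_\ell$ matrices $B_\ell^k\in\mathbb R^{p_\ell\times p_{\ell-1}}$ of norm at most one. We take $p_0=\dots=p_{L-1}=p$ and $p_L=r\le p$. A pathway $\alpha\in\mathcal A=[K_1]\times\dots\times[K_L]$ computes $B_\alpha=B_L^{\alpha[L]}\cdots B_1^{\alpha[1]}$. Put
$$
a=\log|\mathcal A|,\qquad D=\sum_\ell K_\ell p_\ell p_{\ell-1},\qquad H=D\log(3LT).
$$

An *environment*, in the sense of Baxter [3], is a supernet together with a distribution over pairs $(\alpha,h)$, where $h\in\mathbb R^r$ and $\|h\|\le1$. Such a pair defines the task $\theta=B_\alpha^\top h$, whose samples are
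$$
x\sim\mathcal N(0,I_p),\qquad y=\theta^\top x+\sqrt{1-\|\theta\|^2}\,z,
$$
with independent $z\sim\mathcal N(0,1)$. Labels thus have unit variance. We write a dataset as a design matrix and a label vector, $(X,y)$.

**Problem (1): Transfer with hidden pathways.** Draw $\theta_0,\dots,\theta_T$ independently from an unknown environment. The learner sees $M$ samples of the target $\theta_0$ and $N$ samples of each of the other $T\ge1$ tasks. The minimax excess squared loss is
$$
\mathcal R^\star=\inf_{\hat\theta}\ \sup_{\text{environments}}\mathbb E\|\hat\theta-\theta_0\|^2 .
$$
Nonlinear predictors do not help, since their $L^2$ projections onto linear functions are at least as good.

**Problem (2): Transfer from a random supernet.** Draw the modules independently and uniformly among matrices with orthonormal rows, as in the experiments of [13]. Each task has a uniform pathway and an independent head, uniform on the sphere of radius $\sqrt\rho$, where $0<\rho<1$. Denote the Bayes risk by $\mathcal R_\rho$. Then $\mathcal R_\rho\le\mathcal R^\star$, and predicting zero has risk $\rho$.

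## 3 Main Results

### 3.1 A Risk Floor for Hidden Pathways

**Theorem 1.** *Suppose $b:=\log\big(|\mathcal A|/(128T^2)\big)>0$. Then*
$$
\mathcal R^\star\ge\frac1{192}\min\left\{1,\ \frac pM,\ \frac{b+\sqrt{rb}}N+\frac{r+a}M\right\}.
$$

The pathways of a random supernet share modules, but their representations are exactly pairwise independent. When a task has too few samples to reveal its pathway, averaging over pathways makes its data almost independent of the supernet. The remaining dependence is exponentially small in $a$, so even exponentially many tasks fail to expose it.

• **Narrower layers.** Padding with zeros gives the theorem for other widths, with $p$ replaced by $\min_{\ell<L}p_\ell$, provided this is at least $r$.

• **Task diversity does not help.** Appendix E of [13] shows that one minimizer of the source risk can transfer poorly when pathways are unknown. Remark 1 below shows that every learner can fail under Assumptions 3–6 of that paper, with Gaussian inputs.

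### 3.2 A Matching Estimator

Let $\mathcal C$ be a maximal $1/(LT)$-separated set of supernets in the norm $\max_{\ell,k}\|B_\ell^k\|$. A volume bound gives $\log|\mathcal C|\le H$. For each $\phi\in\mathcal C$ and each $\alpha$, fix an $r$-dimensional space $V_\alpha(\phi)$ containing the rows of $B_\alpha$. Summarize each dataset by $u=X^\top y/\|y\|$, and set
$$
\hat\phi\in\arg\max_{\phi\in\mathcal C}\ \sum_{t=1}^T\max_{\alpha\in\mathcal A}\|\Pi_{V_\alpha(\phi)}u_t\|^2.\tag{2}
$$
Unlike least squares with free heads, this criterion remains informative when $N<r$.

For the target, take two disjoint subsamples of size $n=\lfloor M/2\rfloor$. Use the first to select the space $\hat V$ among the $V_\alpha(\hat\phi)$ that maximizes $\|\Pi_Vu\|$. Use the second, $(X',y')$, to output $\hat\theta=\Pi_{\hat V}X'^\top y'/n$.

**Theorem 2.** *Let $N\ge2$, $M\ge4$ and $\Delta=a+H/T$. For every environment and every $\eta\in(0,1]$,*
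$$
\mathbb E\|\hat\theta-\theta_0\|^2\le(1+\eta)^2\,\frac{2\sqrt{(r+1)\Delta}+8\Delta}{N-1}+\frac C\eta\left(\frac HT+\frac{r+a}M\right).
$$
*If the source pathways are known and replace the inner maximum in (2), the same bound holds with $\Delta=H/T$.*

No diversity or separation assumption is needed, and the proof allows arbitrary hidden widths.

**Corollary 1.** *If $N\ge2$ and $NH\le T\le|\mathcal A|^{1/3}/12$, then $\mathcal R^\star$ equals (1) up to absolute constants.*

*Proof.* Here $b\ge a/3$, $\Delta\le2a$ and $H/T\le a/N$. Combine Theorems 1 and 2 with the estimators $0$ and $X^\top y/M$, whose risks are at most $1$ and $(p+1)/M$. The first of these also covers $M<4$. ∎

• **The role of depth.** For one layer this range of $T$ is empty, because $D\ge|\mathcal A|$. With two modules per layer, $D\le2Lp^2$ while $|\mathcal A|=2^L$.

• **An exponential separation.** Take $K_\ell=2$, $r=1$, $N=L$, $M=L^2$ and $p=L^3$. With known source pathways, polynomially many tasks give risk $O(1/L)$. With hidden pathways, the risk stays above a positive constant for all $T\le2^{L/3}/12$.

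## 4 Insights from Random Supernets

We now take heads wide enough that $\sqrt{ra}$ dominates the floor. Consider a sequence of problems with
$$
a\to\infty,\quad \log D=o(a),\quad a=o(r),\quad p\ge40r^3,\quad r=o(M),\quad M=o(p).\tag{3}
$$
An example is $K_\ell=2$, $r=L^2$, $M=L^3$ and $p=40L^6$. Define
$$
\tau^\star(\nu)=\max_{0\le s\le1}\{s-s(1+s)\nu^2\}=
\begin{cases}
1-2\nu^2,&0<\nu^2\le1/3,\\
(1-\nu^2)^2/(4\nu^2),&1/3\le\nu^2\le1,\\
0,&\nu^2\ge1.
\end{cases}
$$

**Theorem 3.** *Assume (3) and fix $\rho\in(0,1)$. Suppose that*
$$
\frac{\rho N}{2\sqrt{ra}}\to\nu\in(0,\infty),\qquad \frac{\log T}{a}\to\tau\in[0,\infty).
$$
*Then $\mathcal R_\rho\to\rho$ if $\tau<\tau^\star(\nu)$, and $\mathcal R_\rho\to0$ if $\tau>\tau^\star(\nu)$.*

Below the curve, no learner asymptotically beats predicting zero. As $\nu\to0$ the exponent tends to one. Learning then needs about as many tasks as there are pathways, although the supernet has only $|\mathcal A|^{o(1)}$ parameters.

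The theorem also shows that the leading constant in Theorem 2 is optimal.

**Corollary 2.** *Assume (3), $H=o(T)$, $\log T=o(a)$ and $N/\sqrt{ra}\to\kappa\in(0,\infty)$. Then $\mathcal R^\star\to\min\{1,2/\kappa\}$.*

*Proof.* For the upper bound, use the zero estimator, or Theorem 2 with $\eta$ arbitrarily small. For the lower bound, fix any positive $\rho<\min\{1,2/\kappa\}$. Theorem 3 applies with $\nu=\rho\kappa/2<1$ and $\tau=0$. ∎

## 5 Related Work

• **Shared representations.** For a single linear representation, Tripuraneni, Jin and Jordan [17] and Duchi et al. [7] give guarantees from small tasks. Cai, Chakraborty and Kpotufe [5] give sharp rates for subspace estimation. These rates vanish polynomially in $T$ and have no floor. Our estimator applies the $K$-subspaces objective [18] to a normalized form of the moment vectors used in [12, 13].

• **Samples per task.** Kong et al. [12] show that classifying a task among $K$ regressions needs order $\log K$ samples. This does not rule out learning the mixture without classifying its tasks. Regev and Vijayaraghavan [16] show that parameter recovery for Gaussian mixtures can need superpolynomially many samples at separation $o(\sqrt{\log K})$. Our bound concerns prediction, and it is exponential in a power of the parameter count. Aliakbarpour et al. [1] and Alon et al. [2] study when few samples per task suffice for realizable classification. Hanneke and Kpotufe [9] prove limits on adapting to sources of unknown relevance, whereas all our tasks come from one environment.

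• **Soft covering and all-or-nothing transitions.** Our lower bounds use the soft-covering principle of Wyner [19] and Han and Verdú [8], with pathways as codewords. The variational form of $\tau^\star$ is that of the resolvability exponent [10, 14]. Theorem 3 shows that this exponent also governs learning an unknown supernet. Reeves, Xu and Zadik [15] proved an all-or-nothing transition for a single sparse regression. The two branches of our curve resemble those in sparse mixture detection [11].

## 6 Discussion

Hidden pathways impose a cost on every source task, and a deep supernet can share that cost only across exponentially many tasks. Three questions remain. Our estimators use exhaustive search, and we do not know what is achievable in polynomial time. We have not optimized the $H/T$ terms, which matter when tasks are few. Finally, the exact curve is proved for random supernets with wide heads, and the worst-case curve at exponential $T$ may differ.

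## Organization of the Supplementary Material

Appendix A proves Theorems 1 and 2. Appendix B proves the two directions of Theorem 3.

## A Proofs in Section 3

### A.1 Supporting Lemmas

Let $P_\theta$ be the law of a dataset of $n$ samples. Put $Q=P_0$ and $\Lambda_\theta=dP_\theta/dQ$. In Problem (2), define
$$
\Lambda_\alpha=\mathbb E_h\Lambda_{B_\alpha^\top h},\qquad \Lambda_\phi=\frac1{|\mathcal A|}\sum_\alpha\Lambda_\alpha,\qquad \bar\Lambda=\mathbb E_\phi\Lambda_\phi .
$$
Write $P_\phi$ and $\bar P$ for the laws with densities $\Lambda_\phi$ and $\bar\Lambda$. Source datasets have $n=N$.

We repeatedly use that a coordinate $\xi$ of a uniform unit vector in $\mathbb R^d$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2/(2d)}$.

**Lemma 1.** *In Problem (2), the $B_\alpha$ are pairwise independent and uniform among matrices with orthonormal rows. If $\rho\le1/2$, then*
$$
\mathbb E_Q\Lambda_\alpha^2\le S_n:=2\exp\big(2\min\{n\rho,\ n^2\rho^2/r\}\big).
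$$

*Proof.* Extend the last-layer modules to independent Haar orthogonal matrices. Two distinct pathways differ in some layer. Conditionally on the other layers, their products are fixed left and right translates of two independent Haar matrices. They are therefore independent and Haar.

One sample from $P_\theta$ is Gaussian with covariance $I+J_\theta$, where $J_\theta=\begin{pmatrix}0&\theta\\\theta^\top&0\end{pmatrix}$. Gaussian integration gives
$$
\mathbb E_Q\Lambda_\theta\Lambda_{\theta'}=\det(I-J_\theta J_{\theta'})^{-n/2}=(1-\theta^\top\theta')^{-n}.
$$
Hence $\mathbb E_Q\Lambda_\alpha^2=\mathbb E(1-\rho\xi)^{-n}\le1+\mathbb Ee^{2n\rho\xi}$, where $\xi$ is a spherical coordinate in dimension $r$. Now use $\xi\le1$ and the bound on $\mathbb Ee^{t\xi}$. ∎

**Lemma 2.** *Let $\theta$ be uniform on the sphere of radius $\sqrt\rho$ in a $d$-dimensional subspace, and let $m$ be its posterior mean given $M$ samples. Put $\omega_d=\sqrt{(M/d)\log(1/(1-\rho))}$. Then $\mathbb E\|m\|\le\sqrt\rho\,\omega_d$, and the Bayes risk is at least $\rho(1-\omega_d)$. Moreover,*
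$$
\mathcal R_\rho\ge\rho\Big(1-\omega_p-4\,\mathbb E_\phi\mathrm{TV}\big(P_\phi^{\otimes T},\bar P^{\otimes T}\big)\Big).\tag{4}
$$

*Proof.* The mutual information $\mathcal I$ between $\theta$ and the data is at most $\mathrm{KL}(P_\theta\|Q)=\frac M2\log\frac1{1-\rho}$. For $t>0$, the Donsker–Varadhan inequality gives
$$
\mathbb E\|m\|=\mathbb E\langle m/\|m\|,\theta\rangle\le \mathcal I/t+t\rho/(2d).
$$
Optimizing $t$ proves the first claim. The Bayes risk is $\rho-\mathbb E\|m\|^2\ge\rho-\sqrt\rho\,\mathbb E\|m\|$.

For (4), we may assume $\|\hat\theta\|\le\sqrt\rho$, so the loss lies in $[0,4\rho]$. Replace the source data by a draw from $\bar P^{\otimes T}$ independent of everything else. This changes the risk by at most $4\rho\,\mathbb E_\phi\mathrm{TV}$. The sources are now irrelevant, and $\theta_0$ is uniform on a sphere in $\mathbb R^p$. ∎

The next two lemmas concern the statistic $u=X^\top y/\|y\|$. Gaussian conditioning gives
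$$
u\mid y\ \sim\ \mathcal N\big(\|y\|\theta,\ I-\theta\theta^\top\big),\qquad \|y\|^2\sim\chi^2_n.\tag{5}
$$

**Lemma 3.** *Write $\theta=\sqrt q\,e$ with $\|e\|=1$. For an $r$-dimensional space $V$, put $Z_V=\|\Pi_Vu\|^2-\langle u,e\rangle^2-(r-1)$. Then $\mathbb EZ_V=-(n-1)\operatorname{dist}^2(\theta,V)$. For $0<\lambda<1/2$,*
$$
\log\mathbb Ee^{\lambda Z_V}\le\frac{(r+1)\lambda^2}{1-2\lambda}-\lambda(1-2\lambda)(n-1)\operatorname{dist}^2(\theta,V).
$$

*Proof.* Let $\beta=\operatorname{dist}^2(e,V)$ and $w=\langle u,e\rangle$. Split $V$ into an $(r-1)$-dimensional subspace of $e^\perp$ and one further direction. By (5),
$$
w=\sqrt q\,\chi_n+\sqrt{1-q}\,\zeta,\qquad \|\Pi_Vu\|^2=\chi^2_{r-1}+\big(\sqrt{1-\beta}\,w+\sqrt\beta\,\zeta'\big)^2 .
$$
Here $\chi_n,\chi_{r-1}^2,\zeta,\zeta'$ are independent, and $\zeta,\zeta'$ are standard normal. The mean follows from $\mathbb Ew^2=1+(n-1)q$.

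Integrating out $\zeta'$ leaves the factor $(1-2\lambda\beta)^{-1/2}e^{-\mu w^2}$, where $\mu=\lambda\beta(1-2\lambda)/(1-2\lambda\beta)$. Integrating out $\zeta$ and $\chi_n$ gives
$$
\mathbb Ee^{-\mu w^2}=(1+2\mu)^{-1/2}\Big(1-\frac{2\mu q}{1+2\mu}\Big)^{(n-1)/2}.
$$
Therefore
$$
\mathbb Ee^{\lambda Z_V}=\Big(\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\Big)^{r-1}(1-4\lambda^2\beta)^{-1/2}\Big(1-\frac{2\lambda(1-2\lambda)q\beta}{1-4\lambda^2\beta}\Big)^{(n-1)/2}.
$$
The logarithms of the three factors are at most $\frac{(r-1)\lambda^2}{1-2\lambda}$, $\frac{2\lambda^2}{1-2\lambda}$ and $-\lambda(1-2\lambda)(n-1)q\beta$. Finally, $q\beta=\operatorname{dist}^2(\theta,V)$. ∎

**Lemma 4.** *Fix $J$ tasks with independent datasets of size $n\ge2$. Let $\mathcal V$ be a family of at most $e^{J\Delta}$ tuples $V=(V_1,\dots,V_J)$ of $r$-dimensional spaces. Put $\operatorname{err}(V)=J^{-1}\sum_t\operatorname{dist}^2(\theta_t,V_t)$, and let $\hat V\in\mathcal V$ maximize $\sum_t\|\Pi_{V_t}u_t\|^2$. For every $\eta>0$,*
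$$
\mathbb E\operatorname{err}(\hat V)\le(1+\eta)\left[\min_{\mathcal V}\operatorname{err}+\frac{2(1+1/\eta)\Delta+\eta(r+1)/2}{n-1}\right].
$$

*Proof.* Lemma 3 and the inequality $\mathbb E\max_iY_i\le\log\sum_i\mathbb Ee^{Y_i}$ give
$$
\mathbb E\max_{V\in\mathcal V}\Big[\frac\lambda J\sum_tZ_{V_t}+\lambda(1-2\lambda)(n-1)\operatorname{err}(V)\Big]\le\Delta+\frac{(r+1)\lambda^2}{1-2\lambda}.
$$
The tuple $\hat V$ also maximizes $\sum_tZ_{V_t}$. Hence $J^{-1}\mathbb E\sum_tZ_{\hat V_t}\ge-(n-1)\min\operatorname{err}$. Evaluate the bracket at $\hat V$ and take $\lambda=\eta/(2+2\eta)$. ∎

### A.2 Proof of Theorem 1

We bound $\mathcal R_\rho$ for three choices of $\rho$. Note that $\omega_d\le1/2$ whenever $\rho\le\min\{1/2,d/(8M)\}$.

• **Step 1: The source term.** Take $\rho=\min\{\frac12,\frac p{8M},\frac{b+\sqrt{rb}}{4N}\}$. Then $2N\rho\le\max\{b,\sqrt{rb}\}$, so $S_N\le2e^b=|\mathcal A|/(64T^2)$. For each fixed dataset, the $\Lambda_\alpha$ are pairwise independent with mean $\bar\Lambda$. Thus
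$$
\mathbb E_\phi\mathrm{TV}(P_\phi,\bar P)\le\tfrac12\big(\mathbb E_Q\operatorname{Var}_\phi\Lambda_\phi\big)^{1/2}\le\tfrac12\sqrt{S_N/|\mathcal A|}\le\frac1{16T}.
$$
Subadditivity of total variation and (4) give $\mathcal R_\rho\ge\rho/4$.

• **Step 2: The target head.** Take $\rho=\min\{\frac12,\frac r{8M}\}$, and reveal $\phi$ and the target pathway. Lemma 2 with $d=r$ gives $\mathcal R_\rho\ge\rho/2$.

• **Step 3: The target pathway.** Take $\rho=\min\{\frac12,\frac p{8M},\frac a{16M}\}$, reveal $\phi$, and use $n=M$. The posterior mean $m$ satisfies
$$
m\Lambda_\phi=\frac1{|\mathcal A|}\sum_\alpha Y_\alpha,\qquad Y_\alpha=\mathbb E_h\big[B_\alpha^\top h\,\Lambda_{B_\alpha^\top h}\big].
$$
For fixed data, the $Y_\alpha$ are pairwise independent and $\|Y_\alpha\|\le\sqrt\rho\,\Lambda_\alpha$. Their mean is $\bar m\bar\Lambda$, where $\bar m$ is the posterior mean in Lemma 2 with $d=p$. Since $S_M\le2|\mathcal A|^{1/8}$ and $|\mathcal A|>128$,
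$$
\mathbb E\|m\|=\mathbb E_\phi\mathbb E_Q\|m\Lambda_\phi\|\le\sqrt\rho\,\omega_p+\sqrt{\rho S_M/|\mathcal A|}\le\tfrac34\sqrt\rho .
$$
Hence $\mathcal R_\rho\ge\rho/4$.

We have shown $\mathcal R^\star\ge\frac1{64}\min\{1,p/M,t\}$ for each $t\in\{(b+\sqrt{rb})/N,\ r/M,\ a/M\}$. The largest of these three values is at least a third of their sum. ∎

**Remark 1.** Step 1 extends to Assumptions 3–6 of [13], with Gaussian inputs. Take $r=1$, $L\ge2$ and heads $\pm1$, so that their diversity condition holds on every used pathway.

Build the random supernet on $p-1$ coordinates and multiply its first layer by $\sqrt\rho$. Pass the remaining coordinate through unchanged until the last layer discards it. Every module then has norm one.

Their target shares the pathway of a uniformly chosen source. Give it an independent sign as its head, and reveal that source's index and the relative sign. The learner now has $M+N$ target samples and $T-1$ other tasks. Step 1 gives risk at least $c\min\{1,(p-1)/(M+N),b/N\}$.

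### A.3 Proof of Theorem 2

For $\phi'\in\mathcal C$, define
$$
\operatorname{Bias}(\phi')=\mathbb E_\theta\min_\alpha\operatorname{dist}^2\big(\theta,V_\alpha(\phi')\big).
$$
Let $\widehat{\operatorname{Bias}}(\phi')$ be the corresponding average over $\theta_1,\dots,\theta_T$.

• **Step 1: Source tasks.** Condition on the source pathways and heads. Problem (2) searches over at most $|\mathcal C||\mathcal A|^T\le e^{T\Delta}$ tuples of spaces, or at most $|\mathcal C|$ if the pathways are known. By telescoping, some element of $\mathcal C$ approximates every true $B_\alpha$ within $1/T$. Thus $\min\operatorname{err}\le T^{-2}$. Apply Lemma 4 with parameter $\min\{1,2\sqrt{\Delta/(r+1)}\}$ to obtain
$$
\mathbb E\widehat{\operatorname{Bias}}(\hat\phi)\le\frac2{T^2}+\frac{2\sqrt{(r+1)\Delta}+8\Delta}{N-1}.
$$

• **Step 2: New tasks.** A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\eta\xi}\le\exp(-\eta\,\mathbb E\xi/(1+\eta))$. Applying the same maximal inequality over $\mathcal C$ gives
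$$
\mathbb E\operatorname{Bias}(\hat\phi)\le(1+\eta)\Big(\mathbb E\widehat{\operatorname{Bias}}(\hat\phi)+\frac H{\eta T}\Big).
$$

• **Step 3: The target.** Condition on $\hat\phi$ and $\theta_0$, and apply Lemma 4 with $J=1$ and $\Delta=a$. One sample has $\operatorname{Cov}(yx)=I+\theta_0\theta_0^\top$, so estimating the head adds at most $(r+1)/\lfloor M/2\rfloor$. Hence
$$
\mathbb E\|\hat\theta-\theta_0\|^2\le(1+\eta)\,\mathbb E\operatorname{Bias}(\hat\phi)+\frac{C(r+a)}{\eta M}.\tag{6}
$$
This holds for any $\hat\phi$ computed from the sources. Combining the three steps proves the theorem. ∎

## B Proofs in Section 4

The hypotheses of Theorem 3 give $a\ll N\ll r$ and $r,N,L,D=|\mathcal A|^{o(1)}$. Call a probability *negligible* if it is eventually below every fixed negative power of $|\mathcal A|$. In particular, $e^{-cN}$ is negligible. All statements below hold far enough along the sequence.

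### B.1 Proof of Theorem 3 When $\tau<\tau^\star$

• **Step 1: Spherical and Gaussian heads.** Let $v$ consist of the first $N$ coordinates of a uniform vector on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Its density relative to $\mathcal N(0,I_N)$ is (see [6])
$$
R_d(v)=\Big(\frac2d\Big)^{N/2}\frac{\Gamma(d/2)}{\Gamma((d-N)/2)}\Big(1-\frac{\|v\|^2}d\Big)_+^{(d-N-2)/2}e^{\|v\|^2/2}.
$$
The maximum is at $\|v\|^2=N+2$. Stirling's formula gives $R_r\le C$ everywhere, and $R_p=1+O(N^2/p)$ uniformly on $\|v\|^2\le18N$.

For an $N\times d$ matrix $W$, put $A=(WW^\top/d)^{1/2}$ and $\Sigma=(1-\rho)I+\rho A^2$. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. By rotation invariance,
$$
\frac{\varphi_\Sigma(y)}{\varphi_I(y)}\ \mathbb E[R_d(v)\mid y]\tag{7}
$$
equals $\Lambda_\alpha$ when $(W,d)=(XB_\alpha^\top,r)$, and equals $\bar\Lambda$ when $(W,d)=(X,p)$. The conditional expectation refers to the auxiliary model $y=\sqrt\rho Av+\sqrt{1-\rho}\,z$, with $v,z$ independent standard Gaussian vectors.

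• **Step 2: A lower bound on $\bar\Lambda$.** Let $\Omega$ be the event that $\|y\|^2\le2N$ and $\|XX^\top/p-I\|\le C\sqrt{N/p}$. Under every $P_\theta$, each of $X$ and $y$ is marginally standard Gaussian. So $\Omega^c$ has negligible probability.

On $\Omega$, the first factor in (7) is $\exp(O(\sqrt{N^3/p}))=1+o(1)$. The conditional law of $v$ has covariance at most $I$ and mean $\sqrt\rho A\Sigma^{-1}y$, of norm at most $2\|y\|$. Thus $\mathbb E[\|v\|^2\mid y]\le9N$, and $\|v\|^2\le18N$ with conditional probability at least $1/2$. Consequently $\bar\Lambda\ge1/4$ on $\Omega$.

• **Step 3: Moments of $\Lambda_\alpha$.** Now take $W=XB_\alpha^\top$, a standard Gaussian matrix. The function $\|WW^\top/r-I\|_F$ has second moment $N(N+1)/r$. It is $4/\sqrt r$-Lipschitz on $\{\|W\|\le2\sqrt r\}$, whose complement has probability at most $e^{-cr}$. Apply Gaussian concentration to a Lipschitz extension, together with the standard singular value bounds. Outside an event of negligible probability that depends only on $W$,
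$$
\|\Sigma-I\|=O(\sqrt{N/r})=o(1),\qquad \|\Sigma-I\|_F^2\le(1+o(1))\frac{\rho^2N^2}r=(4\nu^2+o(1))a .
$$
For such $W$, write the eigenvalues of $\Sigma$ as $1+e_i$. For $s\in[0,1]$,
$$
\mathbb E_Q[\Lambda_\alpha^{1+s}\mid W]\le C\prod_i(1+e_i)^{-s/2}(1-se_i)^{-1/2}\le|\mathcal A|^{s(1+s)\nu^2+o(1)},
$$
because the logarithm of the $i$th factor is $s(1+s)e_i^2/4+O(|e_i|^3)$. For the remaining $W$, use $\mathbb E_Q[\Lambda_\alpha\mid W]=1$. Since $\min\{1,t\}\le t^s$, optimizing $s$ yields
$$
\mathcal E:=\mathbb E_Q\big[\Lambda_\alpha\min\{1,\Lambda_\alpha/|\mathcal A|\}\big]\le|\mathcal A|^{-\tau^\star+o(1)}.
$$

• **Step 4: Soft covering.** Write $\Lambda_\phi-\bar\Lambda=\xi_1+\xi_2$. Here $\xi_1$ and $\xi_2$ are the pathway averages of $\min\{\Lambda_\alpha,|\mathcal A|\}$ and $(\Lambda_\alpha-|\mathcal A|)_+$, each centered with respect to $\phi$. Pairwise independence gives $\mathbb E_\phi\mathbb E_Q\xi_1^2\le\mathcal E$. The triangle inequality gives $\mathbb E_\phi\mathbb E_Q|\xi_2|\le2\mathcal E$. On $\Omega$,
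$$
\big(\sqrt{\Lambda_\phi}-\sqrt{\bar\Lambda}\big)^2\le\min\big\{(\xi_1+\xi_2)^2/\bar\Lambda,\ |\xi_1+\xi_2|\big\}\le16\xi_1^2+2|\xi_2|.
$$
The integral over $\Omega^c$ is at most $P_\phi(\Omega^c)+\bar P(\Omega^c)$, which is negligible. Therefore
$$
\mathbb E_\phi\mathrm{TV}\big(P_\phi^{\otimes T},\bar P^{\otimes T}\big)\le\big(T\,\mathbb E_\phi\mathrm{Hel}^2(P_\phi,\bar P)\big)^{1/2}\le|\mathcal A|^{(\tau-\tau^\star)/2+o(1)}\to0 .
$$
Since $M=o(p)$, inequality (4) gives $\mathcal R_\rho\to\rho$. ∎

### B.2 Proof of Theorem 3 When $\tau>\tau^\star$

All supernets in this subsection have modules with orthonormal rows. Call $\phi$ *incoherent* if $\|B_\alpha B_{\alpha'}^\top\|\le1/r$ for all $\alpha\ne\alpha'$. By Lemma 1 and a $1/4$-net argument, a random supernet fails to be incoherent with probability at most $2|\mathcal A|^29^{2r}e^{-p/(8r^2)}=o(1)$.

Fix $\varepsilon\in(0,1)$. Say that $\phi'$ *misses* pathway $\alpha$ of $\phi$ if $\|B_\alpha B_{\alpha'}'^{\top}\|_F^2\le(1-\varepsilon)r$ for every pathway $\alpha'$ of $\phi'$.

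**Lemma 5.** *If $\phi$ is incoherent and $\phi'$ misses at least $\varepsilon|\mathcal A|$ of its pathways, then $\mathrm{Hel}^2(P_\phi,P_{\phi'})\ge|\mathcal A|^{-\tau^\star-o(1)}$. The $o(1)$ is uniform in $\phi$ and $\phi'$.*

*Proof.* We will count the missed pathways on which $u$ has large energy. Small correlations between exponentially many pathways could overwhelm this count, so we first remove its low-degree Hermite components.

• **Step 1: A threshold test.** Set $\gamma=2\nu$, $(1+\nu^2)/(2\nu)$ or $\nu$, according to the three cases in the definition of $\tau^\star$. In each case $\gamma\ge\nu$, $(\gamma-\nu)^2\le1/3$, and
$$
\max\big\{(\gamma-\nu)^2,\ 1-\gamma^2+2(\gamma-\nu)^2\big\}=\tau^\star.\tag{8}
$$
Define $f_0(v)=\mathbf 1\{\|v\|^2\ge r+2\gamma\sqrt{ra}\}$ on $\mathbb R^r$.

Let $B$ have $r$ orthonormal rows, and put $q=\|B\theta\|^2$. By (5), $\|Bu\|^2$ is distributed as $\chi^2_{r-1}+(\sqrt q\chi_N+\sqrt{1-q}\,\zeta)^2$, with independent terms. Outside an event of negligible probability, the second term is $qN+o(N)$. Since $a=o(r)$, Cramér's moderate deviation theorem gives
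$$
\mathbb P\big(\chi^2_{r-1}\ge r+2t\sqrt{ra}\big)=|\mathcal A|^{-\max(t,0)^2+o(1)}
$$
uniformly for bounded $t$. Hence, uniformly for $q\in[0,\rho]$,
$$
g(q):=\mathbb E_\theta f_0(Bu)=|\mathcal A|^{-(\gamma-\nu q/\rho)^2+o(1)},\tag{9}
$$
where $\mathbb E_\theta$ now denotes expectation under $P_\theta$.

• **Step 2: Filtering.** Put $\delta^2=8N/r+2\sqrt{2/r}+8/r$, so that $\delta\to0$. Let $k=\lceil4a/\log(1/\delta)\rceil=o(a)$.

The Ornstein–Uhlenbeck operator is $U_sf(v)=\mathbb Ef(sv+\sqrt{1-s^2}\,z)$, with $z$ standard Gaussian. It multiplies the Hermite component of degree $i$ by $s^i$. As in Richardson extrapolation, define for $j\in[k]$
$$
s_j=\frac j{2k},\qquad c_j=\prod_{i\ne j}\frac{1-s_i}{s_j-s_i},\qquad f=f_0-\sum_{j=1}^kc_jU_{s_j}f_0 .
$$
Lagrange interpolation gives $\sum_jc_js_j^i=1$ for $0\le i<k$. So $f$ is orthogonal, under the standard Gaussian law, to all polynomials of degree below $k$. Also,
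$$
\sum_j|c_j|\le\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k=|\mathcal A|^{o(1)},
$$
and hence $\|f\|_\infty\le|\mathcal A|^{o(1)}$.

By (5), $\mathbb E_\theta U_sf_0(Bu)=g(s^2q)$. Since $s_j\le1/2$, equation (9) and the bound $f^2\le\|f\|_\infty|f|$ give
$$
\mathbb E_\theta f(Bu)=g(q)+O\big(|\mathcal A|^{-c}g(\rho)\big),\qquad \mathbb E_\theta f(Bu)^2\le|\mathcal A|^{-(\gamma-\nu q/\rho)^2+o(1)}.\tag{10}
$$

• **Step 3: Removing cross terms.** Suppose $\psi$ is orthogonal to all polynomials of degree below $k$. If $\|m\|\le\delta$ and the symmetric matrix $G$ has $\|G\|_F\le\delta^2/2$, then
$$
\big|\mathbb E_{\mathcal N(m,I+G)}\psi\big|=\big|\mathbb E_{\mathcal N(m/\delta,\,I+G/\delta^2)}U_\delta\psi\big|\le3\delta^k\|\psi\|_2\le3|\mathcal A|^{-4}\|\psi\|_2.\tag{11}
$$
Here $\|\cdot\|_2$ is the standard Gaussian $L^2$ norm. The first inequality is Cauchy–Schwarz. Indeed, the likelihood ratio of $\mathcal N(m',I+G')$ has squared norm $\det(I-G'^2)^{-1/2}\exp(m'^\top(I-G')^{-1}m')$, which is below $9$ when $\|m'\|\le1$ and $\|G'\|_F\le1/2$.

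Fix any $\theta$ with $\|\theta\|^2=\rho$, and put $q_\alpha=\|B_\alpha\theta\|^2$. Call $\alpha$ *near* if $q_\alpha>2/r$, and *far* otherwise. By incoherence, stacking $j$ of the matrices $B_\alpha$ gives a matrix of squared norm at most $1+(j-1)/r$. So at most $r$ pathways are near.

Condition on $y$ with $\|y\|^2\le2N$, which fails with negligible probability. For distinct far $\alpha,\alpha'$, equation (5) shows that $(B_\alpha u,B_{\alpha'}u)\sim\mathcal N(m,I+G)$, where
$$
\|m\|^2\le8N/r,\qquad \|G\|_F\le\sqrt{2/r}+4/r .
$$
The same bounds hold for $B_\alpha u$ alone. Apply (11) to $f$ and to $f\otimes f$, and average over $y$:
$$
\big|\mathbb E_\theta f(B_\alpha u)\big|\le|\mathcal A|^{-4+o(1)},\qquad \big|\mathbb E_\theta f(B_\alpha u)f(B_{\alpha'}u)\big|\le|\mathcal A|^{-4+o(1)}.\tag{12}
$$

• **Step 4: Separating the supernets.** Let $\mathcal M$ be the set of missed pathways, and put $F=\sum_{\alpha\in\mathcal M}f(B_\alpha u)$. Split this sum into its near and far parts, and use $F^2\le2F_{\rm near}^2+2F_{\rm far}^2$. Recall that $r=|\mathcal A|^{o(1)}$ and $g(\rho)\ge|\mathcal A|^{-1/3-o(1)}$. Equations (10) and (12) give, uniformly in $\theta$,
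$$
\mathbb E_\theta F=\sum_{\alpha\in\mathcal M\text{ near}}g(q_\alpha)+o(g(\rho)),\qquad 
\mathbb E_\theta F^2\le|\mathcal A|^{o(1)}\Big(|\mathcal A|^{-(\gamma-\nu)^2}+|\mathcal A|^{1-\gamma^2}\Big).
$$

Under $P_\phi$, the task's pathway $\alpha$ lies in $\mathcal M$ with probability at least $\varepsilon$, and it has $q_\alpha=\rho$. Hence $\mathbb E_{P_\phi}F\ge(\varepsilon-o(1))g(\rho)$.

Under $P_{\phi'}$, condition on the task's pathway. Each $\alpha\in\mathcal M$ has $\mathbb E_hq_\alpha\le(1-\varepsilon)\rho$. By concentration on the sphere, all these $q_\alpha$ are at most $(1-\varepsilon/2)\rho$, except with the negligible probability $C|\mathcal A|e^{-cr}$. Equation (9) then gives $\mathbb E_{P_{\phi'}}F=o(g(\rho))$.

Finally, Cauchy–Schwarz and (8) yield
$$
\mathrm{Hel}^2(P_\phi,P_{\phi'})\ge\frac{(\mathbb E_{P_\phi}F-\mathbb E_{P_{\phi'}}F)^2}{2\big(\mathbb E_{P_\phi}F^2+\mathbb E_{P_{\phi'}}F^2\big)}\ge|\mathcal A|^{-\tau^\star-o(1)}.\qquad∎
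$$

**Finalizing the proof of Theorem 3.** We use the Le Cam–Birgé theorem [4]. Given a finite family $\mathcal P$ of distributions and $T$ independent draws from any $P$, some estimator $\hat P\in\mathcal P$ satisfies
$$
\mathbb E\,\mathrm{Hel}^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal P}\mathrm{Hel}^2(P,P')+\frac{1+\log|\mathcal P|}T\Big).
$$

Let $\mathcal P$ consist of the laws $P_{\phi'}$, where $\phi'$ ranges over a maximal $1/(LT)$-separated set of supernets with orthonormal rows. Then $\log|\mathcal P|\le H$. Couple the pathways and heads of $\phi$ and a nearest $\phi'$. The task vectors are within $1/T$, so
$$
\mathrm{Hel}^2(P_\phi,P_{\phi'})\le\mathrm{KL}(P_\phi\|P_{\phi'})\le\frac{N}{2(1-\rho)T^2}.
$$
The resulting estimate $\hat\phi$ therefore satisfies $\mathbb E\,\mathrm{Hel}^2(P_\phi,P_{\hat\phi})\le|\mathcal A|^{-\tau+o(1)}$.

Since $\tau>\tau^\star$, Lemma 5 and Markov's inequality show that, with probability $1-o(1)$, $\hat\phi$ misses fewer than $\varepsilon|\mathcal A|$ pathways. On this event $\operatorname{Bias}(\hat\phi)\le2\varepsilon\rho$. Apply (6) with $\eta=1$ and use $r+a=o(M)$ to obtain $\limsup\mathcal R_\rho\le4\varepsilon\rho$. As $\varepsilon$ was arbitrary, $\mathcal R_\rho\to0$. ∎
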